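# Splicing a Newton Step from the Surviving Packets of Similar Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

RED-New (Wen, Liu, and Xu 2024) cuts each local Newton direction into $s$ packets and averages those that reach the server. We ask whether packets from different clients can be joined into a direction that is accurate in the Hessian norm, whatever the condition number $\kappa$. We assume independent uplink losses, a reliable downlink, and local Hessians within a factor $e^{\pm\epsilon}$ of their mean.

We propose **SPLICE-New**, in which each packet is computed from the blocks that the server has already broadcast. As $s\to\infty$ with $\epsilon\ln s=c$, its direction has relative error $O(\epsilon)$ for every $\kappa$ and every loss rate below one if $c<\pi^2/2$. If $c>\pi^2/2$, its worst-case error diverges.

We then show that the interaction is necessary. Take large dimension $d$, $\epsilon=1/\ln d$ and $\kappa\le\exp(d^{\eta/25})$, with $0<\eta\le1/2$. Give each client $2d$ packets of $O(\log(d\kappa))$ bits, each delivered with probability $d^{-\eta}$. Splicing computes a Newton step to relative error $1/2$ with $d^\eta$ clients. Every non-interactive protocol, whatever its coding or retransmission scheme, needs $\kappa^{\eta/60}/d^2$ clients.

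## 1 Introduction

Consider $m$ clients and a server that wish to solve

$$\min_{w\in\mathbb R^d} f(w)=\frac1m\sum_{i=1}^m f_i(w).\tag{1}$$

Given the gradient $g$, an approximate Newton method has client $i$ compute $H_i^{-1}g$ from its local Hessian $H_i$. The average of these vectors approximates $H^{-1}g$, where $H$ is the global Hessian, with an error that does not depend on conditioning (Wang et al. 2018). Wen, Liu, and Xu (2024) brought this method to lossy uplinks. Their algorithm RED-New averages each block of coordinates over the clients whose packet for that block arrived.

Two difficulties arise when losses are heavy.

- **Different blocks come from different clients.** In an ill-conditioned problem, the blocks of a good direction satisfy tight linear relations. Each local direction respects these relations, but a mixture of their blocks need not.
- **Whole vectors are slow to recover.** Retransmission and erasure coding avoid mixing. At delivery probability $q$, however, they need about $s/q$ time slots to recover $s$ packets from one client.

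This leads to our question: *if no client gets more than a small part of its direction through, can the server still take a Newton step whose accuracy is independent of the condition number?*

The answer depends on whether the clients hear one another. Under Hessian similarity and a reliable downlink, we prove the following.

- **An algorithm.** SPLICE-New needs only one surviving packet per block, from any client, and one broadcast after each block. When $\epsilon\ln s$ is small enough, its direction error is free of $\kappa$ (Theorem 1). The full iteration then contracts locally, up to a floor set by gradient heterogeneity (Theorem 2).
- **A sharp threshold.** For this algorithm, "small enough" means asymptotically $\epsilon\ln s<\pi^2/2$ (Theorem 3).
- **A lower bound.** Suppose that each client delivers $d^{1-\Omega(1)}$ bits without interaction, with $\epsilon=1/\ln d$. Then one Newton step needs polynomially many clients in $\kappa$, for $\kappa$ between a large power of $d$ and the exponential of a small power of $d$ (Theorem 4 and Corollary 1).
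- **An exact risk formula.** In Gaussian linear regression, $d$ clients that each deliver one real number achieve exactly the risk of one client that delivers its whole estimate (Theorem 5).

Section 2 reviews earlier work and Section 3 gives the algorithm. Section 4 states the guarantees and the lower bound, Section 5 works out two examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work

### Distributed Second-order Methods

GIANT (Wang et al. 2018) needs a full $d$-vector from each participating client. FedNL (Safaryan et al. 2022) builds a Hessian estimate at the server. The quantized Newton method of Alimisis, Davies, and Alistarh (2021) sends $O(d^2\log(d\kappa))$ bits per client per iteration. Ghadiri et al. (2024) study the total bit cost of regression on reliable links. In our setting the server holds no matrix, and each client may deliver far fewer than $d$ numbers.

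Fixing some coordinates and re-optimizing the others under a quadratic form is an old idea. It underlies Babai's (1986) nearest plane algorithm, Optimal Brain Surgeon (Hassibi and Stork 1993), GPTQ (Frantar et al. 2023) and LDLQ (Chee et al. 2023); see Chen et al. (2025) for the connection. Those methods use a single quadratic form, whereas here successive blocks come from different ones. Our stability analysis uses the norm of triangular truncation (Mathias 1993). A logarithmic factor of the same origin appears in Cholesky perturbation theory (Drmač, Omladič, and Veselić 1994).

### Learning over Unreliable and Limited Links

Yu et al. (2019) and Vargaftik et al. (2022) give Euclidean guarantees under packet loss, which can lose a factor $\kappa$ in the squared Hessian norm. Wen, Liu, and Xu (2024, Theorem 1) state a Hessian-norm rate for RED-New that contains no $\kappa$. Section 5 shows that spectral similarity does not imply such a rate.

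The regression lower bounds of Duchi et al. (2014) and Braverman et al. (2016) come from reductions to Gaussian mean estimation and do not grow with ill-conditioning. Acharya et al. (2022) separate interactive from non-interactive protocols for sparse means. The closest result to our lower bound is by Dagan and Feldman (2020). They prove exponential non-interactive lower bounds for non-quadratic losses when each client holds one sample, and note that least squares escapes because low-order statistics suffice. Our bound is for quadratics, and it holds although every client knows the whole Hessian up to $e^{\pm\epsilon}$.

Our proof uses a random walk on unitriangular matrices. Diaconis and Hough (2015) determined how fast the corner entry of such a walk mixes. We need a bound that improves with the width of the matrix blocks, and we obtain it by a word comparison in the style of Diaconis and Saloff-Coste (1993).

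## 3 Algorithm Description

### Problem Description

The coordinates are divided into $s$ consecutive blocks. We write $x_{[j]}$ for block $j$ and $x_{[<j]}$ for the blocks before it. In each time slot, each of the $m\ge2$ clients sends one packet. Packets are lost independently with probability $p<1$, and we set $q=1-p$. Broadcasts are reliable.

We write $\|x\|_A^2=x^TAx$ and $\operatorname{avg}_i=\frac1m\sum_i$. Positive definite matrices $A_i$ are **$\epsilon$-similar to $A$** if $e^{-\epsilon}A\preceq A_i\preceq e^{\epsilon}A$ for all $i$.

### SPLICE-New Algorithm

Suppose that client $i$ holds a vector $v_i$ and a positive definite matrix $A_i$.

> **Algorithm 1: Splice$(v_i,A_i)$**
>
> For $j=1,\dots,s$:
> 1. Client $i$ sends $y_{ij}$, the $j$-th block of $\arg\min\{\|u-v_i\|_{A_i}:u_{[<j]}=x_{[<j]}\}$.
> 2. If no packet arrives, the slot is repeated.
> 3. The server sets $x_{[j]}$ to the average of the packets received and broadcasts it.
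>
> Return $x$.

The server averages exactly as in RED-New. The expected number of slots is $s/(1-p^m)$, which is $O(s)$ once $m\ge1/q$.

To compute its packets, a client factors $A_i=U_i^TD_iU_i$ once, with $U_i$ unit block lower triangular and $D_i$ block diagonal. The minimizer in step 1 makes blocks $j,\dots,s$ of $U_i(u-v_i)$ vanish, so

$$y_{ij}=v_{i,[j]}-(U_i)_{[j,<j]}(x-v_i)_{[<j]}=x_{[j]}-[U_i(x-v_i)]_{[j]}.\tag{2}$$

The clients thus perform one forward substitution together, and each row is supplied by whoever is heard.

An iteration of SPLICE-New at $w_t$ has three stages, with $H_i=\nabla^2f_i(w_t)$.

**Gradient transmission.** Compute $\tilde g=\mathrm{Splice}(\nabla f_i(w_t),H_i^{-1})$.

**Direction transmission.** Compute $\tilde\mu=\mathrm{Splice}(H_i^{-1}\tilde g,H_i)$.

**Model update.** Set $w_{t+1}=w_t-\tilde\mu$.

## 4 Convergence Analysis

### Guarantees

Define

$$\theta=\epsilon e^{\epsilon}\Big(2+\frac{\ln s}{\pi}\Big),\qquad \omega=\min\Big\{1,\frac{2p}{q(m-1)}\Big\},$$

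$$\rho^2=\frac{25\theta^2}{\cos^2\theta}+10\omega,\qquad \beta=2\epsilon(\epsilon+\rho).$$

**Assumption 1.** The local Hessians $H_i$ are $\epsilon$-similar to $H=\operatorname{avg}_iH_i$.

**Assumption 2.** $\theta<\pi/2$ and $5\epsilon\le\cos\theta$.

*Remark 1.* Assumption 1 is, up to reparametrizing $\epsilon$, the conclusion of Lemma 1 of Wen, Liu, and Xu (2024). Neither assumption restricts $\kappa$ or $p$.

**Theorem 1.** *Let Assumption 2 hold.*

*(a) If the $A_i$ are $\epsilon$-similar to $A$ and $\bar v=\operatorname{avg}_iv_i$, then $x=\mathrm{Splice}(v_i,A_i)$ satisfies*
$$\mathbb E\|x-\bar v\|_A^2\le\rho^2\operatorname{avg}_i\|v_i-\bar v\|_A^2 .$$
*Unbiased random rounding of the packets to a grid of spacing $h$ adds at most $2dh^2\|A\|$ to the right side.*

*(b) Under Assumption 1, for every $g$, the vector $x=\mathrm{Splice}(H_i^{-1}g,H_i)$ satisfies*
$$\mathbb E\|x-H^{-1}g\|_H^2\le\beta^2\|H^{-1}g\|_H^2 .$$

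For $\theta\le1$ we have $\beta=O(\epsilon^2(1+\ln s)+\epsilon\sqrt\omega)$. Since $\omega\le1$, the error is $O(\epsilon)$ even when each block is heard from a single client.

**Theorem 2.** *Let $\nabla^2f$ be $L$-Lipschitz, let $w^*$ minimize $f$, and let Assumptions 1 and 2 hold at $w_t$. Put $H=\nabla^2f(w_t)$, $\Delta=\|w_t-w^*\|_H$ and $\zeta^2=\operatorname{avg}_i\|\nabla f_i(w_t)-\nabla f(w_t)\|^2_{H^{-1}}$. Given $w_t$,*
$$\big(\mathbb E\|w_{t+1}-w^*\|_H^2\big)^{1/2}\le\beta\Delta+(1+\beta)\Big(\frac{L\Delta^2}{2\lambda_{\min}(H)^{3/2}}+\rho\zeta\Big).$$
*If the gradient is delivered exactly, the term $\rho\zeta$ is absent.*

This is a linear-quadratic recursion up to a floor. RED-New also has a floor, because the surviving local gradients need not average to zero at $w^*$. Ours has an additional part of order $\theta\zeta$ that remains at $p=0$.

The logarithm in Assumption 2 is real, and its constant is exact. Let $\mathcal E(\epsilon,s)$ be the supremum of
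$$\big(\mathbb E\|x-H^{-1}g\|_H^2\big)^{1/2}\big/\|H^{-1}g\|_H$$
for the spliced direction $x$, over all problems with $s$ blocks that satisfy Assumption 1.

**Theorem 3.** *Fix $p<1$, an even $m$ and $c>0$. Let $s\to\infty$ with $\epsilon=c/\ln s$.*

- *If $c<\pi^2/2$, then $\mathcal E(\epsilon,s)=O(\epsilon)$.*
- *If $c>\pi^2/2$, then $\mathcal E(\epsilon,s)\ge\exp\big(s^{1-\pi^2/(2c)-o(1)}\big)$.*

### Necessity of Interaction

In the **Newton step problem**, a unit vector $g$ is public and client $i$ holds $H_i$. Assumption 1 holds, and $\kappa^{-1/2}I\preceq H\preceq\kappa^{1/2}I$. The server succeeds if its output satisfies
$$\|x-H^{-1}g\|_H\le\tfrac12\|H^{-1}g\|_H .$$

A protocol is **non-interactive** if the message of client $i$ depends only on $H_i$, $g$, shared randomness and the loss pattern. We reveal the whole loss pattern in advance, so acknowledgments and retransmissions are covered. Encoders and decoders may be arbitrary measurable maps.

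**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1/5$, and let $d\ge10$, $r\ge2$ and $k$ be integers with $r\ln d\le k\le d$. Let $\kappa\ge d^{20r}$. If a non-interactive protocol delivers at most $k$ bits from each client and succeeds with probability at least $0.6$ on every instance, then*
$$m\ge\frac cd\Big(\frac{c\,\epsilon^2d}{r^6k}\Big)^{r/2}.$$

**Corollary 1.** *Fix $0<\eta\le1/2$ and let $d$ be sufficiently large. Let $\epsilon=1/\ln d$ and $1\le\kappa\le\exp(d^{\eta/25})$. Suppose that the channel has $2d$ slots, packets of $b=\lceil C\ln(d\kappa)\rceil$ bits for a suitable absolute constant $C\ge1$, and $q=d^{-\eta}$.*

*(a) Splicing succeeds with probability at least $2/3$ whenever $m\ge d^\eta$.*

*(b) Every non-interactive protocol that succeeds with probability at least $2/3$ on every instance has $m\ge\kappa^{\eta/60}/d^2$.*

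At the top of this range, $d^\eta$ clients suffice with interaction and $\exp(d^{\Omega(\eta)})$ are needed without it. In particular, no scheme for sending the Hessian entry by entry can be efficient there.

A polynomial in $\kappa$ is the right form of the bound. When every block has a survivor, plain block averaging satisfies $\mathbb E\|x-\bar v\|_H^2\le\kappa\omega\operatorname{avg}_i\|v_i-\bar v\|_H^2$.

## 5 Exact Examples

We report no numerical experiments. The following two settings can be computed exactly.

### RED-New on an Ill-conditioned Quadratic

Let $d=s=2$, $\|w\|_H^2=w_1^2+R(w_2-w_1)^2$ and $f_i(w)=\frac{c_i}{2}\|w\|_H^2$. Here the $c_i\in[e^{-\epsilon},e^\epsilon]$ have mean one. Start at $w=(1,1)$, where $\|w\|_H=1$, and suppose that each block has a survivor.

The aggregated gradient is $(\tilde c,0)$ with $\tilde c\ge e^{-\epsilon}$. The aggregated direction is $\tilde c\,(a_1,a_2)$, where $a_j$ averages $1/c_i$ over the survivors of block $j$. The next iterate therefore has $H$-norm at least $e^{-\epsilon}\sqrt R\,|a_1-a_2|$.

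For generic $c_i$, we have $a_1\ne a_2$ whenever the two survivor sets differ. For fixed $0<p<1$, the probability of this tends to one as $m$ grows. Letting $R\to\infty$ shows that similarity alone gives RED-New no contraction factor independent of conditioning.

### Gaussian Linear Regression

Each client has $l\ge d+2$ independent samples with features $a\sim N(0,\Sigma)$, $\Sigma\succ0$, and response $a^Tw^\circ$ plus independent $N(0,\sigma^2)$ noise. Let $v_i$ be its least squares estimate and $A_i$ its Gram matrix. Let block $j$ have size $b_j$, and put $d_j=b_j+\dots+b_s$.

**Theorem 5.** *Condition on the losses, and let $N_j\ge1$ be the number of packets averaged in block $j$. For every $\Sigma$, the estimate $x=\mathrm{Splice}(v_i,A_i)$ satisfies*
$$\mathbb E\|x-w^\circ\|_\Sigma^2=\sigma^2\Big[\prod_{j=1}^s\Big(1+\frac{b_j}{N_j(l-d_j-1)}\Big)-1\Big].$$

No similarity assumption is needed here. If all $N_j=1$, the product telescopes and the risk is $\sigma^2d/(l-d-1)$, the risk of one complete local estimate. If all $N_j=N$ and $l\ge2d+1$, the risk is $\Theta(\sigma^2d/(Nl))$, the order attained by pooling $N$ datasets.

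## 6 Conclusions

Under Hessian similarity, packets from different clients can be joined into a Newton step at no cost in the condition number. For short messages this requires interaction.

The results have limits. Splicing needs a broadcast after every block, and for a constant loss rate retransmission already costs only a constant factor. The threshold $\pi^2/2$ concerns our algorithm, not all interactive protocols. The lower bound concerns a single step, and its exponent is not optimized. We leave open how few broadcasts suffice.

## Appendix

### A. Proofs of Theorems 1 and 2

Let $P_j$ project onto block $j$, and let $\operatorname{low}(E)$ be the strictly block lower triangular part of $E$.

**Lemma 1.** *Let $e^{-\epsilon}I\preceq B\preceq e^\epsilon I$, and factor $B=U^TDU$ as in Section 3. Then*

1. *$\|U^{\pm1}\|\le e^\epsilon$ and $\|(U-I)P_j\|\le e^{2\epsilon}(e^\epsilon-1)$;*
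2. *$\|U-I\|\le e^\epsilon\theta$, and the angle between $u$ and $Uu$ is at most $\theta$ for all $u\neq0$.*

*Proof.* The blocks of $D$ are Schur complements of principal submatrices of $B$, so their spectra lie in $[e^{-\epsilon},e^\epsilon]$. Since $\|D^{1/2}Uu\|^2=u^TBu$, we get $\|U^{\pm1}\|\le e^\epsilon$. From $DU=U^{-T}B$ we get $D(U-I)=\operatorname{low}(U^{-T}(B-I))$. A block column of $\operatorname{low}(E)$ has norm at most $\|E\|$, which completes part 1.

We next recall Mathias's bound on triangular truncation. Put $\phi_a=(2a-1)\pi/s$. For integers $|k|<s$,
$$\operatorname{sgn}(k)=\frac1s\sum_{a=1}^s\cot(\phi_a/2)\sin(k\phi_a).$$
Indeed, $\cot(\phi/2)\sin k\phi=1+2\sum_{0<k'<k}\cos k'\phi+\cos k\phi$ for $k>0$, and each cosine averages to zero over the $\phi_a$.

Multiplying block $(j,j')$ of a matrix by $\sin((j-j')\phi)$ does not increase its norm, being half the difference of two unitary conjugations up to a phase. Also $\frac1s\sum_a|\cot(\phi_a/2)|\le\frac4\pi(1+\frac12\ln s)$. Now $2\operatorname{low}(E)$ is the off-diagonal part of $E$ plus $E$ multiplied blockwise by $\operatorname{sgn}(j-j')$. Hence
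$$\|\operatorname{low}(E)\|\le(2+\pi^{-1}\ln s)\|E\|.$$

Factor the matrix powers as $B^t=U_t^TD_tU_t$ for $0\le t\le1$, and put $N=\dot U_tU_t^{-1}$, which is strictly block lower triangular. Differentiation gives
$$N^TD_t+\dot D_t+D_tN=D_t^{1/2}ED_t^{1/2},\qquad E=D_t^{-1/2}U_t^{-T}(B^t\ln B)U_t^{-1}D_t^{-1/2}.$$
We have $\|E\|\le\epsilon$, because $-\epsilon B^t\preceq B^t\ln B\preceq\epsilon B^t$. Taking strictly lower parts gives $N=D_t^{-1/2}\operatorname{low}(E)D_t^{1/2}$, so $\|N\|\le\theta$.

Therefore $\|\dot U_t\|\le e^\epsilon\theta$, and the unit vector $U_tu/\|U_tu\|$ moves at speed at most $\theta$. Integrating from $U_0=I$ proves part 2. ∎

**Proof of Theorem 1(a).**

*Removing the conditioning.* Write $A=R^TR$ with $R$ block lower triangular. Change variables by $u\mapsto R(u-\bar v)$ and $A_i\mapsto R^{-T}A_iR^{-1}$. This preserves the constraints in Algorithm 1. It changes all packets for block $j$ by the same affine map, which commutes with averaging.

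We may therefore assume $A=I$ and $\bar v=0$. Rounding errors are multiplied by the diagonal blocks of $R$, so they contribute a total variance $V_{\rm rd}\le dh^2\|A\|/4$, with the original $A$. Put $V=\operatorname{avg}_i\|v_i\|^2$.

*The averaged factor.* Let $\bar U=\operatorname{avg}_iU_i$. By Lemma 1, $u^T\bar Uu\ge e^{-\epsilon}\cos\theta\,\|u\|^2$, so $\|\bar U^{-1}\|\le e^\epsilon/\cos\theta$. Assumption 2 gives $\epsilon\le1/5$, and thus $\|(U_i-I)P_j\|\le1.66\epsilon$. The identities
$$\bar U^{-1}=I+\bar U^{-1}(I-\bar U),\qquad U_i\bar U^{-1}-I=(U_i-I)+U_i\bar U^{-1}(I-\bar U),$$
together with $\epsilon/\cos\theta\le1/5$, give
$$\|\bar U^{-1}P_j\|^2\le2,\qquad\|(U_i\bar U^{-1}-I)P_j\|^2\le0.69.\tag{3}$$

*Sampling noise.* Put $z_i=U_i(x-v_i)$ and $\xi=\operatorname{avg}_iz_i$. By (2), $\xi_{[j]}=x_{[j]}-\operatorname{avg}_iy_{ij}$. The $y_{ij}$ are determined by the earlier blocks. Given its size $N$, the survivor set is uniform. So the $\xi_{[j]}$ are martingale differences.

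Sampling without replacement has variance factor $\frac{m-N}{N(m-1)}\le1$. Its mean given $N\ge1$ is at most $\omega$, because $1/N\le2/(N+1)$ and, for $N\sim\mathrm{Bin}(m,q)$,
$$\mathbb E\Big[\frac{m-N}{N+1}\mathbf 1_{N\ge1}\Big]=\frac pq\Pr(N\ge2).$$
Summing over blocks,
$$\mathbb E\|\xi\|^2\le\omega\,\mathbb E\operatorname{avg}_i\|z_i-\xi\|^2+V_{\rm rd}.\tag{4}$$

*Closing the estimate.* By definition of $\xi$, we have $x=x_0+\bar U^{-1}\xi$ with $x_0=\bar U^{-1}\operatorname{avg}_i(U_i-I)v_i$. Lemma 1 gives $\|x_0\|^2\le e^{4\epsilon}\theta^2V/\cos^2\theta$. Moreover,
$$z_i-\xi=U_i(x_0-v_i)+(U_i\bar U^{-1}-I)\xi .$$
The first term is deterministic, and the blocks of $\xi$ are centered and uncorrelated. So (3) and (4) give
$$\mathbb E\|\xi\|^2\le1.5\,\omega(\|x_0\|^2+V)+0.69\,\mathbb E\|\xi\|^2+V_{\rm rd}.$$
Using (3) once more,
$$\mathbb E\|x\|^2\le\|x_0\|^2+2\,\mathbb E\|\xi\|^2\le11\|x_0\|^2+10\omega V+7V_{\rm rd}.$$
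Since $11e^{4/5}<25$, the claim follows. ∎

**Proof of Theorem 1(b).** Work in coordinates where $H=I$, and put $v_i=H_i^{-1}g$. Then $\operatorname{avg}_i\|v_i-\bar v\|^2\le(e^\epsilon-1)^2\|g\|^2$. Also $\bar v-g=\operatorname{avg}_i(H_i+H_i^{-1}-2I)g$ has norm at most $2(\cosh\epsilon-1)\|g\|\le2\epsilon^2\|g\|$. Part (a) and the triangle inequality finish the proof. ∎

**Proof of Theorem 2.** With $g=\nabla f(w_t)$, write
$$w_{t+1}-w^*=(w_t-w^*-H^{-1}g)+H^{-1}(g-\tilde g)+(H^{-1}\tilde g-\tilde\mu).$$
Measure each term in root mean square $H$-norm.

By Taylor's theorem, the first is at most $Q=L\Delta^2/(2\lambda_{\min}(H)^{3/2})$. The $H_i^{-1}$ are $\epsilon$-similar to $H^{-1}$, so Theorem 1(a) bounds the second by $\rho\zeta$. Theorem 1(b), applied given $\tilde g$, bounds the third by $\beta(\Delta+Q+\rho\zeta)$. ∎

### B. Proof of Theorem 3

If $c<\pi^2/2$, then $\theta\to c/\pi<\pi/2$, and Theorem 1(b) applies for large $s$.

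Let $c>\pi^2/2$ and $d=s$. Identify vectors with polynomials of degree less than $s$. For small $a>0$, put $\phi(z)=\frac{4a}\pi\arctan z$. This function has real coefficients, vanishes at $0$, and satisfies $|\operatorname{Re}\phi|\le a$ on the unit disc.

Let $U_\pm$ be multiplication by $e^{\pm\phi}$ modulo $z^s$. These matrices are unit lower triangular, inverse to each other, and of norm at most $e^a$. Give half of the clients $H_+=U_+^TU_+$ and the other half $H_-=U_-^TU_-$. Both have spectrum in $[e^{-2a},e^{2a}]$.

*Similarity.* The number $\|U_\pm u\|^2$ equals the squared $L^2$ norm of $e^{\pm\phi}u$ on the circle, minus the energy at frequencies $\ge s$. The function $e^{\mp\bar\phi}u$ has no such frequencies, and $|e^{\pm\phi}-e^{\mp\bar\phi}|\le2\sinh a$. So the subtracted energy is at most $4\sinh^2a\,\|u\|^2$.

Also $1\le\frac12(|e^\phi|^2+|e^{-\phi}|^2)\le\cosh2a$. Hence $\|H-I\|=O(a^2)$, and Assumption 1 holds for a choice $a=\epsilon/2-O(\epsilon^2)$.

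*Divergence.* Take $g=e_1$. The identity $\mathbb E\xi=0$ from Appendix A needs no assumptions. It gives
$$\bar U\,\mathbb Ex=\operatorname{avg}_iU_iH_i^{-1}e_1=\operatorname{avg}_iU_i^{-T}e_1=e_1 .$$
The polynomial $X$ with coefficient vector $\mathbb Ex$ therefore satisfies $X\cosh\phi=1+z^sY$, where the coefficients of $Y$ have $\ell_2$ norm at most $e^a\|\mathbb Ex\|$.

Put $y=\tanh(\pi^2/(8a))$. Then $\phi(\mathrm iy)=\mathrm i\pi/2$, so $\cosh\phi(\mathrm iy)=0$. By Cauchy–Schwarz,
$$1=y^s|Y(\mathrm iy)|\le\frac{y^se^a\|\mathbb Ex\|}{\sqrt{1-y^2}},\qquad\text{so}\qquad\|\mathbb Ex\|\ge e^{-a}\sqrt{1-y}\;e^{s(1-y)}.$$
Finally, $1-y\ge e^{-\pi^2/(4a)}=s^{-\pi^2/(2c)-o(1)}$. Since $\|H-I\|\to0$, Jensen's inequality gives the claim. ∎

### C. Proofs of Theorem 4 and Corollary 1

We hide a number in the corner of a triangular factor. The server needs this number, but we show that short messages are almost insensitive to it.

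**The group.** Split the coordinates into consecutive layers $I_0,\dots,I_r$, with $I_0=\{1\}$ and $I_r=\{d\}$. Give every other layer size at least $n=\lfloor(d-2)/(r-1)\rfloor$. The hypotheses imply $d\ge2r$, so $n\ge d/(2r)$. Write $n_l=|I_l|$.

Let $\mathcal G$ be the group of unit block lower triangular matrices for these layers. Lebesgue measure on the free entries is invariant under right multiplication. The matrices $Z_t=I+te_de_1^T$ are central, and multiplying by $Z_t$ adds $t$ to the corner entry $z=\gamma_{d1}$.

**The instances.** Set
$$K=10r^4k,\qquad\tau^2=\frac{\epsilon^2}{12000Kd},\qquad\lambda_0=\frac{\pi}{\tau^rn^{r-1}}.$$
A *step* chooses $l\in\{1,\dots,r\}$ uniformly and equals $I+G_l$. Here $G_l$ has independent $N(0,\tau^2)$ entries in block $(l,l-1)$ and zeros elsewhere. Let $\nu$ be a product of $K$ independent steps.

Put $g=e_1$ and $H(\gamma)=(\gamma\gamma^T)^{-1}$. Under the parameter $\gamma\in\mathcal G$, client $i$ holds $H_i=H(\gamma\nu_i)$, where the $\nu_i$ are independent copies of $\nu$.

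**Lemma 2.** $\Pr(\|\nu-I\|>\epsilon/8)\le e^{-d}$.

*Proof.* Stop the partial products when their distance from $I$ first exceeds $\epsilon/8$, and call the result $\nu'$. For unit vectors $u,v$, the scalar $u^T(\nu'-I)v$ is the final value of a martingale. Its increments are conditionally centered Gaussians of variance at most $4\tau^2$.

The sphere has a $1/4$-net of size at most $9^d$, and $\|\nu'-I\|\le2\max u^T(\nu'-I)v$ over pairs from the net. The probability is thus at most $81^d\exp(-(\epsilon/16)^2/(8K\tau^2))\le e^{-d}$. ∎

**Lemma 3.** *Let $\mathcal R$ be a strongly continuous unitary representation of $\mathcal G$ with $\mathcal R(Z_t)=e^{\mathrm i\lambda t}I$ and $|\lambda|\ge\lambda_0$. Then the mean $S$ of $\mathcal R$ over one step satisfies $\|S\|\le1-1/(5r^4)$.*

*Proof.* Fix a unit vector $u$ and put $\delta(h)=\|\mathcal R(h)u-u\|$. This function is subadditive and invariant under inversion.

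The matrices $I+W$ with $W$ supported in block $(l,l-1)$ form a copy of $\mathbb R^{n_ln_{l-1}}$. By Bochner's theorem, there is a probability measure $\mathfrak m_l$ with
$$\langle\mathcal R(I+W)u,u\rangle=\int e^{\mathrm i\langle\Lambda,W\rangle}\,d\mathfrak m_l(\Lambda).$$
Put $J_l=\int(1-e^{-\tau^2\|\Lambda\|_F^2/2})\,d\mathfrak m_l$. Then $\langle Su,u\rangle=1-\frac1r\sum_lJ_l\ge0$. As $u$ is arbitrary, $S$ is positive semidefinite.

We have $\prod_l\tau\sqrt{n_ln_{l-1}}\ge\tau^rn^{r-1}\ge\pi/|\lambda|$. So we can fix $0<t_l\le\tau\sqrt{n_ln_{l-1}}$ with $\prod_lt_l=\pi/|\lambda|$. Choose $a_l\in I_l$ independently and uniformly, and put $W_l=t_le_{a_l}e_{a_{l-1}}^T$. Then
$$\mathbb E\big(1-\cos\langle\Lambda,W_l\rangle\big)\le\min\{2,\tau^2\|\Lambda\|_F^2/2\}\le2.5\big(1-e^{-\tau^2\|\Lambda\|_F^2/2}\big).$$
Consequently $\mathbb E\,\delta(I+W_l)^2\le5J_l$.

For distinct indices $a,a',a''$, the group commutator of $I+te_{a''}e_{a'}^T$ and $I+t'e_{a'}e_a^T$ is $I+tt'e_{a''}e_a^T$. Apply this along a balanced binary tree. It expresses $Z_{\pi/|\lambda|}$ as a word in the $(I+W_l)^{\pm1}$, in which each $l$ occurs at most $2^{\lceil\log_2r\rceil}<2r$ times. Therefore
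$$2=\delta(Z_{\pi/|\lambda|})\le2r\sum_l\delta(I+W_l).$$
Squaring, applying Cauchy–Schwarz and taking expectations gives $1\le5r^3\sum_lJ_l=5r^4(1-\langle Su,u\rangle)$. ∎

**Proof of Theorem 4.**

*Step 1: the instances are admissible.* Put $M=5d^3$. Let $F\subset\mathcal G$ be the box in which the entries of block $(l,l')$, $l>l'$, have absolute value at most $M^{l-l'}$. Let $F'$ be this box shrunk by the factor $1-d^{-2}$. There are at most $d^2/2$ free entries, so $|F'|\ge|F|/2$.

Let $\gamma\in F'$, $t\in\{0,4\}$ and $\|\nu-I\|\le1$. The entries of $Z_t\nu-I$ are at most $5$ in absolute value. Those of $\gamma(Z_t\nu-I)$ in block $(l,l')$ are therefore at most $5dM^{l-l'-1}=d^{-2}M^{l-l'}$. Hence $\gamma Z_t\nu\in F$.

Every $\gamma\in F$ equals $\Gamma(I+N)\Gamma^{-1}$, where $\Gamma$ is diagonal with value $M^l$ on layer $l$, $\|N\|\le d$ and $N^{r+1}=0$. So $\|\gamma^{\pm1}\|\le2(5d^4)^r$, and the spectrum of $H(\gamma)$ lies in $[d^{-10r},d^{10r}]$.

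If all $\|\nu_i-I\|\le\epsilon/8$, then the $H_i$ and their mean $H$ are $\epsilon/2$-similar to $H(\gamma)$. So for a parameter in $F'\cup F'Z_4$, the instance is admissible with probability at least $1-me^{-d}$.

*Step 2: success locates the corner.* Say that $x$ *fits* $\gamma$ if $\|\gamma^{-1}x-e_1\|<2/3$. On the event of Step 1, $\tilde H=\gamma^TH\gamma$ is $\epsilon/2$-similar to $I$. Since $\gamma^Te_1=e_1$, we have $\gamma^{-1}H^{-1}g=\tilde H^{-1}e_1$. A successful output therefore satisfies
$$\|\gamma^{-1}x-e_1\|\le\tfrac12e^{\epsilon/2}+(e^{\epsilon/2}-1)<2/3 .$$

No $x$ fits both $\gamma$ and $\gamma Z_4$. Indeed, if $y=\gamma^{-1}x$ has $y_1>1/3$ and $y_d<2/3$, then the last coordinate $y_d-4y_1$ of $(\gamma Z_4)^{-1}x$ is below $-2/3$.

Given the shared randomness, which includes the loss pattern, the messages are independent. Let $\mathrm{TV}_i(\gamma)$ be the total variation distance between the conditional laws of message $i$ under $\gamma$ and under $\gamma Z_4$. Averaging over the shared randomness and a uniform $\gamma\in F'$ gives
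$$2(0.6-me^{-d})\le1+\sum_i\mathbb E\,\mathrm{TV}_i(\gamma).\tag{5}$$

*Step 3: messages are insensitive to the corner.* Fix a client and the shared randomness. For each of its at most $2^k$ messages $a$, let $\chi_a$ be the indicator of those $\gamma\in F$ for which $H(\gamma)$ is encoded as $a$. Let $T\psi(\gamma)=\mathbb E\psi(\gamma h)$, where $h$ is one step, and put $p_a=T^K\chi_a$. Then
$$\sum_a\|p_a\|_1=|F|,\qquad\sum_a\|\chi_a\|_2\le2^{k/2}|F|^{1/2}.$$
By Step 1 and Lemma 2, for $\gamma\in F'$,
$$\mathrm{TV}_i(\gamma)\le\tfrac12\sum_a|p_a(\gamma Z_4)-p_a(\gamma)|+e^{-d}.$$

Right multiplication shifts $z$ by a function of the other entries, and it acts on those entries independently of $z$. The Fourier transform in $z$ therefore decomposes right translation on $L^2(\mathcal G)$ into strongly continuous unitary representations, one for each frequency $\lambda$, in which $Z_t$ acts as $e^{\mathrm i\lambda t}$. By Lemma 3, $T^K$ has norm at most $e^{-2k}$ on the frequencies $|\lambda|\ge\lambda_0$.

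Fix a Schwartz function $\varphi$ with $0\le\hat\varphi\le1$ and $\hat\varphi=1$ on $[-1,1]$. Let $\tilde p_a$ be the convolution of $p_a$ in $z$ with $\lambda_0\varphi(\lambda_0z)$. Then
$$\|p_a-\tilde p_a\|_2\le e^{-2k}\|\chi_a\|_2,\qquad\|\tilde p_a(\cdot\,Z_4)-\tilde p_a\|_1\le4\lambda_0\|\varphi'\|_1\|p_a\|_1 .$$
Apply Cauchy–Schwarz on $F'$ to the first bound, and sum both over $a$. This gives
$$\frac1{|F'|}\int_{F'}\mathrm{TV}_i\le4\|\varphi'\|_1\lambda_0+2e^{-k}+e^{-d}.$$

*Step 4: conclusion.* We have $e^{-d}\le e^{-k}\le d^{-r}\le\lambda_0$. So (5) yields $0.2\le C'm\lambda_0$ for an absolute constant $C'$. Finally,
$$\frac1{\lambda_0}\ge\frac{(\tau n)^r}{\pi d},\qquad(\tau n)^2\ge\frac{\epsilon^2d}{480000\,r^6k}.$$
This proves the theorem. ∎

**Proof of Corollary 1.**

(a) Use $s=d$ and round to spacing $h=1/(d\sqrt\kappa)$. Put $\mu=H^{-1}g$, so that $\kappa^{-1/2}\le\|\mu\|_H^2\le\kappa^{1/2}$. Here $\theta\to1/\pi$, and the rounding term in Theorem 1(a) is at most $2\|\mu\|_H^2/d$. By the proof of Theorem 1(b) and Markov's inequality, the output succeeds with probability $1-o(1)$.

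Each slot is nonempty with probability at least $1-1/e$. So $2d$ slots suffice with probability $1-o(1)$.

Before rounding, each packet is a coordinate of a minimizer $u$ with $\|u-v_i\|_{H_i}\le\|x-v_i\|_{H_i}$, where $v_i=H_i^{-1}g$. In a successful run this gives $\|u\|=O(\sqrt\kappa)$. Clipping at that level leaves successful runs unchanged and leaves $O(d\kappa)$ grid values, which fit in $b$ bits.

(b) We may assume $\kappa\ge d^{40}$ and $m\le\kappa$, since otherwise the claim is trivial. By the Chernoff bound, some client delivers more than $4dq$ packets with probability at most $me^{-2dq/3}=o(1)$. Discard the messages in that event.

Theorem 4 now applies with $k=\lceil4dqb\rceil$ and $r=\lfloor\ln\kappa/(20\ln d)\rfloor$. Both $r$ and $b$ are $O(d^{\eta/25})$, so
$$\frac{c\,\epsilon^2d}{r^6k}\ge d^{18\eta/25-o(1)}\ge d^{2\eta/3}.$$
Since $d^r\ge\kappa^{1/20}/d$, we obtain $m\ge c\,d^{\eta r/3-1}\ge\kappa^{\eta/60}/d^2$ for large $d$. ∎

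### D. Proof of Theorem 5

By the change of variables in Appendix A and scaling, assume $\Sigma=I$, $w^\circ=0$ and $\sigma=1$. Place the responses of client $i$ in a column before its feature matrix, and call that column block $0$. The resulting $l\times(d+1)$ matrix has independent standard Gaussian entries. Write its Gram matrix as $L_i^TL_i$, with $L_i$ lower triangular.

We use the Bartlett decomposition and the mean of the inverse Wishart law (Muirhead 1982, Chapter 3), with the columns taken in reverse order. The entries of $L_i$ are independent, and those below the diagonal are standard Gaussian. For the diagonal block $L_{i,[jj]}$, the matrix $L_{i,[jj]}^TL_{i,[jj]}$ is Wishart of order $b_j$ with $l-d_j+b_j$ degrees of freedom. Hence
$$\mathbb E\|L_{i,[jj]}^{-1}\|_F^2=\frac{b_j}{l-d_j-1}.$$

The local residual sum of squares at $u$ is $\|L_i(-1,u)\|^2$, and it differs from $\|u-v_i\|_{A_i}^2$ by a constant. So
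$$y_{ij}=-L_{i,[jj]}^{-1}\,L_{i,[j,<j]}\,(-1,x_{[<j]}),$$
where $L_{i,[j,<j]}$ includes column block $0$.

The vector $x_{[<j]}$ depends only on earlier block rows of the $L_i$. Given those rows, the packets $y_{ij}$ are independent and centered, each with second moment $(1+\|x_{[<j]}\|^2)\,b_j/(l-d_j-1)$. Averaging $N_j$ of them gives
$$1+\mathbb E\|x_{[\le j]}\|^2=\big(1+\mathbb E\|x_{[<j]}\|^2\big)\Big(1+\frac{b_j}{N_j(l-d_j-1)}\Big).$$
Induction on $j$ completes the proof. ∎
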